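\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Short Proof of Unbiasedness\\
for Gradient Estimates in Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
Sample performance functions formed from random durations by maximum, minimum
and addition are examined. A theorem of Krivulin asserts that, when the
durations are independent and continuously distributed, these functions inherit
the properties that make a sample gradient unbiased. We prove the theorem by a
direct induction along one sample path, with no normal form for the functions.
The same induction yields a condition on the durations that is both necessary
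and sufficient. A consequence for the computation of sample gradients is also
given.
\end{abstract}

\section{Introduction}

The expected performance of a project, a redundant system or a network of
queues can seldom be written down as a function of the design parameters. To
tune the parameters, one often simulates the network and differentiates the
simulated output. This method, infinitesimal perturbation analysis (IPA)
\cite{HoCa83}, gives the right answer on average when differentiation and
expectation can be interchanged.

Krivulin \cite{Kriv93} observed that, in all three kinds of network, the event
times are obtained from given durations by maximum, minimum and addition. His
main result \cite[Theorem~11]{Kriv93} justifies the interchange for every such
function of independent, continuously distributed durations. The proof first
expands the function into a maximum of minima of integer linear combinations
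(Lemma~3 there). It then sets up a compatibility condition on pairs of random
functions (Lemma~6 and Corollary~7), shows that compatibility survives maxima
and minima (Lemma~9 and Corollary~10), and checks it for the linear
combinations (Example~5). The sequel \cite{Kriv95} relies on this work without
reproving it, and we know of no other published proof of the full statement.
One could also argue through piecewise linear functions \cite{Scho12}, by
exhibiting finitely many linear pieces, confining the corners to hyperplanes
and applying the chain rule. Both routes begin with a description of the
function on its whole domain.

In this paper we show that no such description is needed. We discard one null
set, which depends on the parameter value but not on the network. On each
remaining sample path, every maximum and every minimum locally returns a fixed
one of its arguments, and the theorem follows at once.

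The ingredients are not new. That distinct integer combinations of the
durations almost surely differ is taken from \cite[Example~5]{Kriv93}. That a
small perturbation leaves the order of events unchanged is the basic idea of
IPA; see \cite{HoCa83,Heid88,Glas91}. Our contribution is to apply these
observations before performing the operations, which removes both the normal
form and the theory of compatible pairs.

Section~\ref{sec1} fixes the notation and recalls how unbiasedness is deduced.
Section~\ref{sec2} contains the proof of the theorem, followed by the necessary
and sufficient condition. In Section~\ref{sec3} we apply the argument to the
computation of sample gradients. None of the proofs uses a result from the
works cited.

\section{Performance Functions and Their Gradient Estimates}\label{sec1}

Let $(\Omega,{\cal F},P)$ be a probability space and let
$\Theta\subset\mathbb{R}^{n}$. Neighbourhoods and derivatives are taken
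relative to $\Theta$, and $\nabla$ is the gradient in $\theta$. We write $\vee$
for maximum and $\wedge$ for minimum, and often omit the argument $\omega$. A
random variable is called continuous if it takes each value with probability
zero; it need not have a density. The next two definitions follow
\cite{Kriv93}.

\begin{definition}\label{def1}
The class ${\cal D}$ consists of the functions
$f:\Theta\times\Omega\to\mathbb{R}$ that are measurable in $\omega$ and have
two properties:
\begin{itemize}
\item[(i)] for each $\theta_{0}\in\Theta$, the function $f(\cdot,\omega)$ is
differentiable at $\theta_{0}$ w.p.~1;
\item[(ii)] there is an integrable random variable $\lambda_{f}$ such that, for
all $\theta_{1},\theta_{2}\in\Theta$,
\[
|f(\theta_{1})-f(\theta_{2})|\leq\lambda_{f}\|\theta_{1}-\theta_{2}\|
\quad\mbox{w.p.~1.}
\]
\end{itemize}
\end{definition}

\begin{definition}
Given a set ${\bf T}=\{\tau_{1},\ldots,\tau_{p}\}$ of real functions on
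$\Theta\times\Omega$, we denote by $[{\bf T}]$ the set of functions obtained
from them by finitely many operations $\vee$, $\wedge$ and $+$. Each $\tau_{k}$
may be used any number of times.
\end{definition}

The interest of ${\cal D}$ lies in a standard argument. Let $f\in{\cal D}$, let
$\theta_{0}$ be an interior point of $\Theta$, and suppose that
$E|f(\theta_{0})|<\infty$. By (ii), the partial derivatives of $f$ at
$\theta_{0}$ are at most $\lambda_{f}$ in absolute value w.p.~1. Along any
sequence of nonzero vectors $h\to0$, the ratio
\[
|f(\theta_{0}+h)-f(\theta_{0})-\nabla f(\theta_{0})\cdot h|\,/\,\|h\|
\]
is therefore bounded by $(1+\sqrt{n})\lambda_{f}$, and by (i) it tends to zero,
both w.p.~1. Dominated convergence gives
\begin{equation}\label{equ1}
\nabla E[f(\theta)]\big|_{\theta=\theta_{0}}=E[\nabla f(\theta_{0})],
\end{equation}
so that an average of sample gradients is unbiased. The task is thus to show
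that $[{\bf T}]\subset{\cal D}$.

It is tempting to say that the two arguments of a maximum are almost never
equal. This is false even in very small networks.

\begin{example}\label{exa1}
Suppose that element 1 supplies elements 2 and 3, and that the system works as
long as one of the latter does. Its lifetime is
\[
t=(\tau_{1}\wedge\tau_{2})\vee(\tau_{1}\wedge\tau_{3}).
\]
If the $\tau_{k}$ are independent, continuous and identically distributed, then
the arguments of the maximum are equal with probability $1/3$.
\end{example}

The proof below makes no attempt to remove such ties. It shows that arguments
which are equal at a point are, w.p.~1, equal near that point.

\section{Conditions for Unbiased Estimation}\label{sec2}

For $a\in\mathbb{Z}^{p}$, put $u_{a}=a_{1}\tau_{1}+\cdots+a_{p}\tau_{p}$.

\begin{lemma}\label{lem1}
If $\tau_{1}(\theta_{0}),\ldots,\tau_{p}(\theta_{0})$ are independent and
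continuous, then w.p.~1 the numbers $u_{a}(\theta_{0})$,
$a\in\mathbb{Z}^{p}$, are all distinct.
\end{lemma}

\begin{proof}
Let $a_{k}\neq b_{k}$. The equation $u_{a}(\theta_{0})=u_{b}(\theta_{0})$ can
be written as $\tau_{k}(\theta_{0})=\eta$, where $\eta$ is a linear combination
of the other $\tau_{j}(\theta_{0})$. By independence and Fubini's theorem, its
probability is $\int P\{\tau_{k}(\theta_{0})=y\}\,P\{\eta\in dy\}=0$. There are
only countably many pairs $a\neq b$.
\end{proof}

We can now prove the main theorem of \cite{Kriv93}.

\begin{theorem}[Krivulin]\label{the2}
Let ${\bf T}\subset{\cal D}$, and let
$\tau_{1}(\theta),\ldots,\tau_{p}(\theta)$ be independent and continuous for
each $\theta\in\Theta$. Then $[{\bf T}]\subset{\cal D}$.
\end{theorem}

\begin{proof}
Each operation $*\in\{\vee,\wedge,+\}$ on real numbers satisfies
\begin{equation}\label{equ2}
|(x*y)-(x'*y')|\leq|x-x'|+|y-y'|.
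\end{equation}
Hence measurability and property (ii) pass from $f$ and $g$ to $f*g$, with
$\lambda_{f*g}=\lambda_{f}+\lambda_{g}$, and so hold throughout $[{\bf T}]$.

To obtain (i), fix $\theta_{0}$. For almost every $\omega$, all the $u_{a}$ are
differentiable at $\theta_{0}$ and, by Lemma~\ref{lem1}, take distinct values
there. Fix such an $\omega$. It suffices to show that
\begin{center}
\emph{every $f\in[{\bf T}]$ coincides near $\theta_{0}$ with some $u_{a}$.}
\end{center}
This is true of each $\tau_{k}$. Suppose that $f=u_{a}$ and $g=u_{b}$ near
$\theta_{0}$. Then $f+g=u_{a+b}$ there. If $a=b$, then also
$f\vee g=f\wedge g=u_{a}$ there. Otherwise we have, say,
$u_{a}(\theta_{0})<u_{b}(\theta_{0})$, and by continuity $f\wedge g=u_{a}$ and
$f\vee g=u_{b}$ near $\theta_{0}$. The claim follows by induction on the number
of operations.
\end{proof}

Note that the proof is not sensitive to how Definition~\ref{def1} is read. Its
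first paragraph treats one pair $\theta_{1},\theta_{2}$ at a time, so it
applies whether or not the null set in (ii), or even $\lambda_{f}$, is allowed
to depend on the pair. If (i) is taken to require only partial derivatives, one
applies the second paragraph on each coordinate line through $\theta_{0}$.

The proof of Krivulin's theorem is now complete. As a supplement, we show that
the same induction identifies exactly what is required of the durations.

\begin{theorem}\label{the3}
Let $\Theta$ be open and ${\bf T}\subset{\cal D}$. Then
$[{\bf T}]\subset{\cal D}$ if and only if, for every $\theta_{0}\in\Theta$ and
$a\in\mathbb{Z}^{p}$, the implication
\begin{equation}\label{equ3}
u_{a}(\theta_{0})=0\quad\Longrightarrow\quad\nabla u_{a}(\theta_{0})=0
\end{equation}
holds w.p.~1.
\end{theorem}

\begin{proof}
Assume the condition. Measurability and (ii) follow from (\ref{equ2}) as
before. Fix $\theta_{0}$, and fix an $\omega$ for which all the $u_{a}$ are
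differentiable at $\theta_{0}$ and satisfy (\ref{equ3}); almost every $\omega$
qualifies. Write $f\approx g$ if $f-g$ vanishes at $\theta_{0}$ and is
$o(\|\theta-\theta_{0}\|)$. For (i), it suffices to show that every
$f\in[{\bf T}]$ satisfies $f\approx u_{a}$ for some $a$.

This is true of each $\tau_{k}$. If $f\approx u_{a}$ and $g\approx u_{b}$, then
$f*g\approx u_{a}*u_{b}$ by (\ref{equ2}), which settles the case of a sum. Let
$*$ be $\vee$ or $\wedge$. If $u_{a}(\theta_{0})\neq u_{b}(\theta_{0})$, then
$u_{a}*u_{b}$ coincides near $\theta_{0}$ with $u_{a}$ or with $u_{b}$.
Otherwise (\ref{equ3}), applied to $a-b$, gives $u_{a}\approx u_{b}$, and so
$u_{a}*u_{b}\approx u_{a}*u_{a}=u_{a}$. This completes the induction.

Conversely, let $[{\bf T}]\subset{\cal D}$. Write $a=b-c$, where $b$ and $c$
have positive integer entries. Then $u_{b},u_{c}\in[{\bf T}]$, so that both
$u_{a}$ and
\[
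|u_{a}|=(u_{b}\vee u_{c})-(u_{b}\wedge u_{c})
\]
are differentiable at $\theta_{0}$ w.p.~1. For such an $\omega$, suppose that
$u_{a}(\theta_{0})=0$ and put $v=\nabla u_{a}(\theta_{0})$. Then
$|u_{a}(\theta_{0}+sv)|=|s|\,\|v\|^{2}+o(|s|)$, which is differentiable at
$s=0$ only if $v=0$.
\end{proof}

The next two examples show the condition failing and holding.

\begin{example}
Let $\Theta=(-1,1)$, $\tau_{1}=\omega+\theta$ and $\tau_{2}=\omega-\theta$,
with $\omega$ uniform on $[0,1]$, as in \cite[Example~3]{Kriv93}. The
difference $\tau_{1}-\tau_{2}=2\theta$ violates (\ref{equ3}) at $\theta_{0}=0$.
Accordingly, $\tau_{1}\vee\tau_{2}=\omega+|\theta|$ is not in ${\cal D}$.
\end{example}

\begin{example}
Let $\Theta$ be open and ${\bf T}\subset{\cal D}$. Suppose that
$\tau_{1},\ldots,\tau_{q}$ do not depend on $\theta$ and have an arbitrary
joint distribution. Suppose also that, at each $\theta$, the remaining
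durations are continuous and independent, and are jointly independent of the
first $q$. If $a_{k}=0$ for all $k>q$, then $\nabla u_{a}=0$. Otherwise
$u_{a}(\theta_{0})\neq0$ w.p.~1, as in Lemma~\ref{lem1}. Thus (\ref{equ3})
holds, and a network may contain fixed or discrete delays of this kind.
\end{example}

\section{Applications}\label{sec3}

Let $\Theta$ be open, and let the durations be integrable and satisfy the
hypotheses of Theorem~\ref{the2} or, more generally, the equivalent conditions
of Theorem~\ref{the3}. Since $|f*g|\leq|f|+|g|$, every $f\in[{\bf T}]$ is
integrable, and so satisfies (\ref{equ1}). This covers the completion times of
activity networks, the lifetimes of reliability networks and the departure
times of queueing networks, as they are represented in \cite{Kriv93}.

The sample gradient can be computed together with $f$ by the familiar forward
rule, which also underlies the algorithms of \cite{Kriv93}.

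\paragraph*{Algorithm 1}
\begin{list}{}{\setlength{\leftmargin}{5.5em}\setlength{\labelwidth}{5em}}
\item[Step (i).] For the given $\theta_{0}$ and $\omega$, attach to each
duration the pair $(\tau_{k}(\theta_{0}),\nabla\tau_{k}(\theta_{0}))$.
\item[Step (ii).] Carry out the operations in any expression for $f$. At a sum,
add the two pairs. At a maximum (minimum), keep the pair with the larger
(smaller) first entry. At a tie, keep either pair.
\item[Step (iii).] Return the second entry of the final pair.
\end{list}

For general nonsmooth programs, this rule can return a wrong derivative at a
tie, even when the function computed is smooth \cite{BoPa20}. Here the
inductions of Section~\ref{sec2} show that, w.p.~1, any two tied arguments have
the same gradient, which is also the gradient of their maximum and of their
minimum. The algorithm therefore returns $\nabla f(\theta_{0})$ w.p.~1, however
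the ties are broken, and even when they occur with positive probability as in
Example~\ref{exa1}.

\end{document}
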